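# ON INTERIOR POINT METHODS OF Q-ORDER $m+\frac12$ WITH $m$ BACKSOLVES FOR DEGENERATE SUFFICIENT LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra and Stoer showed that one matrix factorization and $m\ge2$ backsolves per iteration give Q-order $(m+1)/2$ on solvable sufficient linear complementarity problems (LCPs), and Q-order $m+1$ if the problem is known to be nondegenerate. For every $m\ge1$ we give an infeasible interior point method with the same cost per iteration. On solvable sufficient LCPs its Q-order is $m+\frac12$ in the degenerate case and $m+1$ otherwise. The method works in a large neighborhood of the central path, and it is told neither the handicap $\kappa$ nor whether the problem is degenerate. For every $m$ it needs $\mathcal O((1+\kappa)\sqrt n\,L)$ iterations from feasible or almost feasible starting points, and $\mathcal O((1+\kappa)^2nL)$ from large enough ones. Both orders are optimal for a single step without memory that sees the data only through $m$ backsolves with the current Newton matrix and $p$ matrix-vector products, provided $n\ge m+p+3$. If the Newton matrix is formed at an extrapolated point instead, one backsolve per iteration gives arbitrarily high order.

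**Key words.** linear complementarity, interior point, degeneracy, large neighborhood, superlinear convergence

**AMS subject classifications.** 90C51, 90C33, 65K05

## 1. Introduction

The local speed of interior point methods for LCP depends on whether the problem is nondegenerate, that is, whether it has a strictly complementary solution. On nondegenerate monotone problems the predictor-corrector method of Mizuno, Todd, and Ye [9] converges quadratically [21]. On degenerate problems a broad class of first order methods converges at best linearly, as Monteiro and Wright showed [10]. Mizuno [8] obtained Q-order $1.25$ by estimating the set of degenerate indices, and Potra and Sheng [13] developed this approach for sufficient problems. Sturm [17] reached order $1.5$ with second derivatives of the central path.

Stoer, Wechs, and Mizuno [16] used $m$ derivatives with respect to the square root of the path parameter. With two factorizations and $m+1$ backsolves per iteration they obtained order $(m+1)/2$ for degenerate sufficient problems, as against $m+1$ for nondegenerate ones. Potra and Stoer [14] attained the same orders in a large neighborhood with one factorization and $m$ backsolves, together with polynomial iteration bounds. Their method has to be told that the problem is nondegenerate to guarantee order $m+1$. Their best iteration bounds require $m\ge\max\{\log n,L,2\}$, where $L$ is the logarithm of the desired error reduction. The factor of two between the orders also appears in later work such as [12]. We know of no published method of this type whose guaranteed order on degenerate problems exceeds $(m+1)/2$.

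In this paper we show that degeneracy lowers the order by only one half. For solvable sufficient problems and every $m\ge1$, our algorithm has Q-order $m+\frac12$ in the degenerate case and $m+1$ in the nondegenerate case (Theorem 3.8). An iteration uses one factorization of the Newton matrix at the current iterate and at most $m$ backsolves, and rejected trial steps are counted as iterations. A single backsolve thus gives order $3/2$ on degenerate problems, while order $m+\frac12$ takes $2m$ backsolves in [14].

We also prove a matching bound (Theorem 4.1). It concerns one step from a central point, made without memory, by any measurable rule that uses $m$ backsolves at that point and $p$ matrix-vector products, in dimension $n\ge m+p+3$. The point at which the matrix is formed matters here. With the Newton matrix of an extrapolated point, one backsolve per iteration gives infinite Q-order (Theorem 3.9).

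For every $m$, the iteration bounds are $\mathcal O((1+\kappa)\sqrt nL)$ from almost feasible starting points and $\mathcal O((1+\kappa)^2nL)$ from large enough ones (Theorem 3.10). This removes the extra factors and the condition on $m$ in [14], although other methods are known to attain these bounds [12, 13]. Ma, Végh, and Vladu [7] recently showed that a feasible method can reduce the gap by a constant factor in $\mathcal O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ iterations. That bound is better than ours for large $\kappa$. Our advance concerns the order of convergence.

A Taylor expansion in $\sqrt\tau$, where $\tau$ is the path parameter, gains a factor $\sqrt\tau$ per backsolve. We aim instead at the solution of a linear system that prescribes the variables of size $\tau$ and keeps the rows of the Newton matrix on the degenerate indices. The matrix of this system differs from the Newton matrix by $\mathcal O(\tau)$. We show that iterative refinement then gains a factor $\tau$ per backsolve, even when the system is singular.

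Several ingredients are borrowed. Estimating the optimal partition and treating the degenerate indices separately come from [8, 13]. Fast steps with a safe fallback come from [19], and repeated use of one factorization from [20]. Our neighborhood is modeled on that of Ai and Zhang [1]. The target system, and Theorem 3.9 in particular, are interior counterparts of finite termination procedures [4, 10, 16], which compute a boundary solution once the partition is known.

Section 2 describes the problem, section 3 presents and analyzes the algorithm, and section 4 proves the matching bound.

*Conventions.* Products, quotients, absolute values, and inequalities of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. Vectors of $\mathbb R^{2n}$ are written $z=(x,s)$ and $w=(u,v)$, and $\mu(z)=x^Ts/n$. The Q-order of a positive sequence $\eta_k\to0$ is $\mathcal Q(\eta_k)=\liminf\log\eta_{k+1}/\log\eta_k$. For a convergent vector sequence we apply this definition to the distance from the limit. Arithmetic is exact.

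## 2. The sufficient horizontal LCP

Let $Q,R\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, $A=[Q\ R]$, and $\Phi=\ker A$. The horizontal LCP is

$$xs=0,\qquad Az=b,\qquad z\ge0. \tag{2.1}$$

It is sufficient if and only if, for some $\kappa\ge0$,

$$u^Tv\ge-4\kappa\sum_i\max\{u_iv_i,0\}\qquad\text{for all }w\in\Phi; \tag{2.2}$$

see [5, 18] and [14, section 2]. The least such $\kappa$ is the handicap. In sections 2 and 3 we assume that (2.2) holds and that (2.1) has a solution.

The solution set is then convex [2, 14]. Let $\mathcal B$ contain the indices $i$ with $x_i>0$ in some solution, and $\mathcal N$ those with $s_i>0$ in some solution. Let $\mathcal J$ contain the remaining indices. By convexity these sets partition $\{1,\dots,n\}$, and some solution has $x_{\mathcal B}>0$ and $s_{\mathcal N}>0$. Such a solution is called a maximal complementarity solution. Put

$$\vartheta=\begin{cases}0&\text{if }\mathcal J=\emptyset\quad\text{(nondegenerate case)},\\1&\text{if }\mathcal J\ne\emptyset\quad\text{(degenerate case)},\end{cases}\qquad\omega=m+\frac1{1+\vartheta}. \tag{2.3}$$

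For $z>0$, the Newton system at $z$ is

$$su+xv=a,\qquad Aw=\tilde b. \tag{2.4}$$

We use the notation

$$\ell_z(w)=\frac ux+\frac vs,\qquad\|w\|_z^2=\sum_i\Big(\frac{s_i}{x_i}u_i^2+\frac{x_i}{s_i}v_i^2\Big),\qquad\mathcal D(\beta)=\{z>0:xs\ge\beta\mu(z)e\}.$$

Note that $\|uv\|\le\frac12\|w\|_z^2$. The following lemma is standard; compare [14, Lemmas 3.2 and 3.3].

**Lemma 2.1.** (i) *System (2.4) has a unique solution. If $A\tilde w=\tilde b$, then*

$$\|w\|_z\le\sqrt{1+2\kappa}\,\big(\|a/\sqrt{xs}\|+3\|\tilde w\|_z\big).$$

(ii) *Let $z\in\mathcal D(\beta)$, $w\in\Phi$, and $I\subseteq\{1,\dots,n\}$, with $u_iv_i=0$ for $i\notin I$. Then*

$$\|(u_I/x_I,\ v_I/s_I)\|\le\sqrt{(1+2\kappa)n/\beta}\ \|\ell_z(w)_I\|.$$

*Proof.* Let $z>0$, take $w$ and $I$ as in (ii), and put $\tilde a=\sqrt{xs}\,\ell_z(w)$. Since $u_iv_i\le\tilde a_i^2/4$, inequality (2.2) gives $u^Tv\ge-\kappa\|\tilde a_I\|^2$. Therefore

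$$\sum_{i\in I}x_is_i\Big(\frac{u_i^2}{x_i^2}+\frac{v_i^2}{s_i^2}\Big)=\|\tilde a_I\|^2-2u^Tv\le(1+2\kappa)\|\tilde a_I\|^2.$$

This proves (ii), because $\beta\mu\le x_is_i\le n\mu$ on $\mathcal D(\beta)$. With $I=\{1,\dots,n\}$ it shows that the matrix of (2.4) is nonsingular. For the bound in (i), apply it to $w-\tilde w$ and use $\|\sqrt{xs}\,\ell_z(\tilde w)\|\le\sqrt2\|\tilde w\|_z$. ∎

## 3. Infeasible interior point methods based on $m$ backsolves

### 3.1. The algorithm

Fix $0<\beta_*<\beta_0<1$ and $z^0\in\mathcal D(\beta_0)$. Set

$$\tau_0=\mu(z^0),\qquad r^0=Az^0-b,\qquad\bar b=-r^0/\tau_0,\qquad\delta=(\beta_0-\beta_*)/2.$$

Let $\Delta(z,\tau)$ be the Euclidean distance from $xs/\tau$ to the simplex $\mathcal C=\{\pi:\pi\ge\beta_0e,\ e^T\pi=n\}$. The iterates will lie in

$$\mathcal W=\{(z,\tau):z>0,\ 0<\tau\le\tau_0,\ Az=b-\tau\bar b,\ \Delta(z,\tau)\le\delta\}.$$

This is a large neighborhood, since $\Delta(z,\mu(z))=0$ on all of $\mathcal D(\beta_0)$. On $\mathcal W$ we have $xs\ge(\beta_0-\delta)\tau e$ and $|\mu(z)-\tau|\le\delta\tau$, so that

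$$xs\ge\beta_*\tau e,\qquad\tfrac12\tau\le\mu(z)\le\tfrac32\tau,\qquad z\in\mathcal D(\beta_*). \tag{3.1}$$

There are three kinds of iteration from $(z,\tau)\in\mathcal W$. In the steplength formulas, a quotient with zero denominator means $+\infty$.

*Predictor.* Solve (2.4) with $a=-xs$ and $\tilde b=\tau\bar b$. Move to $(z+\theta w,(1-\theta)\tau)$, where

$$\theta=\min\Big\{\frac12,\ \Big(\frac{(\delta-\Delta(z,\tau))\,\tau}{2\|uv\|}\Big)^{1/2}\Big\}. \tag{3.2}$$

Any larger $\theta<1$ that gives a point of $\mathcal W$ may be used instead.

*Corrector.* Let $\pi$ be the projection of $xs/\tau$ onto $\mathcal C$. Solve (2.4) with $a=\tau\pi-xs$ and $\tilde b=0$. Move to $(z+\alpha w,\tau)$, where $\alpha=\min\{1,\ \tau\Delta(z,\tau)/(2\|uv\|)\}$.

*Fast trial.* This is used only if $\lambda:=\log(1/\tau)\ge4$. Let

$$\hat{\mathcal B}=\{i:s_i<\sqrt\tau\,x_i\},\qquad\hat{\mathcal N}=\{i:x_i<\sqrt\tau\,s_i\},$$

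and let $\hat{\mathcal J}$ contain the other indices. Put $\hat\omega=m+1$ if $\hat{\mathcal J}$ is empty and $\hat\omega=m+\frac12$ otherwise. Define

$$t=\big(\tau\exp\sqrt\lambda\,\big)^{\hat\omega-1}. \tag{3.3}$$

Since $\sqrt\lambda\le\lambda/2$, we have $t\le\tau^{1/4}<\frac12$. Solve

$$su^1+xv^1=\begin{cases}(t-1)\,xs&\text{on }\hat{\mathcal B}\cup\hat{\mathcal N},\\2(\sqrt t-1)\,xs&\text{on }\hat{\mathcal J},\end{cases}\qquad Aw^1=(1-t)\tau\bar b, \tag{3.4}$$

and then, for $j=1,\dots,m-1$,

$$su^{j+1}+xv^{j+1}=\begin{cases}su^j&\text{on }\hat{\mathcal B},\\xv^j&\text{on }\hat{\mathcal N},\\0&\text{on }\hat{\mathcal J},\end{cases}\qquad Aw^{j+1}=0. \tag{3.5}$$

The trial point is $(z^+,t\tau)$, where $z^+=z+w^1+\dots+w^m$. It satisfies $Az^+=b-t\tau\bar b$.

> **Algorithm.** Start from $(z,\tau)=(z^0,\tau_0)$ and repeat the following *pass*.
>
> 1. If $\log(1/\tau)\ge4$, make a fast trial. If $(z^+,t\tau)\in\mathcal W$, move there and end the pass (a *fast pass*).
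> 2. If no trial was accepted, take a predictor and then a corrector (a *safe pass*).

Every predictor, corrector, and trial counts as one iteration, and a rejected trial leaves the iterate unchanged. An iteration therefore needs at most one factorization, of the Newton matrix at the current iterate, and at most $m$ backsolves. We denote the iterates by $(z^k,\tau_k)$ and put $\mu_k=\mu(z^k)$ and $r^k=Az^k-b$.

**Theorem 3.1.** *For a sufficient problem the algorithm is well defined and its iterates lie in $\mathcal W$. In particular, they satisfy (3.1) and $r^k=(\tau_k/\tau_0)r^0$. Every safe pass ends with*

$$\Delta(z,\tau)\le(1-\gamma)\delta,\qquad\gamma:=\frac{\beta_*}{2(1+2\kappa)}. \tag{3.6}$$

*Proof.* The starting point and all accepted trial points lie in $\mathcal W$. Predictors and correctors preserve the equation $Az=b-\tau\bar b$. Write $\Delta=\Delta(z,\tau)$.

Along the predictor, the products are $(1-\theta)xs+\theta^2uv$. The distance is thus at most $\Delta+\theta^2\|uv\|/((1-\theta)\tau)$, which does not exceed $\delta$ up to the steplength (3.2). Along the corrector, for $0\le\alpha'\le\alpha$, the distance is at most

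$$(1-\alpha')\Delta+\alpha'^2\|uv\|/\tau\le(1-\alpha'/2)\Delta.$$

On both segments all products stay positive, so the points stay positive by continuity.

For the corrector, Lemma 2.1(i) gives $\|uv\|\le(1+2\kappa)\tau\Delta^2/(2\beta_*)$. As $\Delta\le1$, this yields $\alpha\ge2\gamma$, and (3.6) follows. ∎

### 3.2. Technical results

For a solution $z^*$, let $\zeta(z^*)=(x^{0T}s^*+s^{0T}x^*)/(n\tau_0)$. The next estimate is a form of [14, Lemma 3.5].

**Lemma 3.2.** *Let $(z,\tau)\in\mathcal W$, let $\psi=\tau/\tau_0$, and let $z^*$ be a solution. Then*

$$h:=z-\psi z^0-(1-\psi)z^*\in\Phi \tag{3.7}$$

*and*

$$\psi(x^Ts^0+s^Tx^0)+(1-\psi)(x^Ts^*+s^Tx^*)\le(1+4\kappa)(3+\zeta(z^*))\,n\tau. \tag{3.8}$$

*Proof.* The point $\tilde z=\psi z^0+(1-\psi)z^*$ is nonnegative and satisfies $A\tilde z=Az$ and $\tilde x^T\tilde s\le(1+\zeta(z^*))n\tau$. Write $h=(u,v)$. Then $u_iv_i\le x_is_i+\tilde x_i\tilde s_i$, so (2.2) gives

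$$x^T\tilde s+s^T\tilde x=x^Ts+\tilde x^T\tilde s-u^Tv\le(1+4\kappa)(x^Ts+\tilde x^T\tilde s).$$

Now use (3.1). ∎

Let $\zeta$ be the minimum of $\zeta(z^*)$ over all solutions. We measure the quality of the starting point by

$$\nu=\min\{\|w/z^0\|_\infty:Aw=r^0\},\qquad H=(1+\kappa)\sqrt n+(1+\kappa)^2(1+\zeta)\,\nu\,n. \tag{3.9}$$

### 3.3. Global convergence

**Theorem 3.3.** *Let (2.1) be sufficient and solvable. There is $c_0\in(0,\frac12]$, depending only on $\beta_0$ and $\beta_*$, such that any two consecutive passes multiply $\tau$ by at most $1-c_0/H$. Hence $\tau_k$, $\mu_k$, and $r^k$ tend to zero.*

*Proof.* No iteration increases $\tau$, and a fast pass at least halves it. If both passes are safe, the second predictor starts from a point satisfying (3.6).

Let $w^0$ attain the minimum defining $\nu$, and put $\tilde w=-\psi w^0$. Then $A\tilde w=\tau\bar b$. By (3.1) and (3.8),

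$$\|\tilde w\|_z\le\frac{\nu\psi\,(x^Ts^0+s^Tx^0)}{\sqrt{\beta_*\tau}}\le(1+4\kappa)(3+\zeta)\,\nu n\sqrt{\tau/\beta_*}.$$

Also $\|\sqrt{xs}\|\le\sqrt{2n\tau}$. By Lemma 2.1(i), the predictor direction satisfies $\|uv\|/\tau=\mathcal O(H^2/(1+\kappa))$, with a constant depending only on $\beta_*$. Inserting this and $\delta-\Delta\ge\gamma\delta$ into (3.2) gives $\theta\ge c_0/H$. ∎

### 3.4. Higher order convergence

In this subsection $(z,\tau)\in\mathcal W$ and $\tau$ is sufficiently small. The smallness threshold and all constants may depend on the problem, $z^0$, $\beta_0$, and $\beta_*$. They do not depend on $z$, $\tau$, $t$, or $m$. The symbol $\asymp$ denotes two-sided componentwise bounds with positive constants.

Fix a maximal complementarity solution $z^*$ and put $q=\tau^{1/(1+\vartheta)}$. Split each $w\in\mathbb R^{2n}$ into the blocks

$$w_P=(u_{\mathcal B},v_{\mathcal N}),\qquad w_Z=(v_{\mathcal B},u_{\mathcal N}),\qquad w_J=(u_{\mathcal J},v_{\mathcal J}).$$

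On $\mathcal B\cup\mathcal N$ we then have $\ell_z(w)=w_P/z_P+w_Z/z_Z$. We shall use two elementary facts about a coordinate projection of a fixed subspace: its image is closed, and it has a bounded linear right inverse on that image.

Estimates of the following kind are known [4, 10, 15]. We include a proof for $\mathcal W$.

**Lemma 3.4.** *We have $z_P\asymp1$, $z_Z\asymp\tau$, and $z_J\asymp\sqrt\tau$. Consequently $(\hat{\mathcal B},\hat{\mathcal N},\hat{\mathcal J})=(\mathcal B,\mathcal N,\mathcal J)$ and $\hat\omega=\omega$.*

*Proof.* By (3.8), $z$ is bounded and $z_Z=\mathcal O(\tau)$. Since $xs\asymp\tau$, the first two claims follow, and it remains to prove $z_J=\mathcal O(\sqrt\tau)$.

Suppose that $\|z_J\|/\sqrt\tau\to\infty$ along a sequence. The vector (3.7) satisfies

$$h_Z=\mathcal O(\tau),\qquad h_J=z_J+\mathcal O(\tau). \tag{3.10}$$

A limit point of $(h_Z,h_J)/\|z_J\|$ yields $f\in\Phi$ with $f_Z=0$, $f_J\ge0$, and $\|f_J\|=1$. The pairs in $f_J$ are complementary, because $x_is_i/\|z_J\|^2\to0$. Hence $z^*+\varepsilon f$ is a solution for small $\varepsilon>0$. This contradicts the definition of $\mathcal J$. ∎

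The next lemma replaces nonsingularity of the target system.

**Lemma 3.5.** *For every $g\in\Phi$ and $a\in\mathbb R^{\mathcal J}$ there is $\tilde g\in\Phi$ with*

$$\tilde g_Z=g_Z,\qquad\ell_z(\tilde g)_{\mathcal J}=a,\qquad\|\tilde g\|=\mathcal O\big(\|g_Z\|+\sqrt\tau\,\|a\|\big).$$

*If $a=\ell_z(g)_{\mathcal J}$, then also $\tilde g_J=g_J$.*

*Proof.* Let $\Phi_0=\{f\in\Phi:f_Z=0\}$ and $\Psi=\{f_J:f\in\Phi_0\}$. Lemma 2.1(ii) with $I=\mathcal J$, together with Lemma 3.4, gives

$$\|f_J\|=\mathcal O\big(\sqrt\tau\,\|\ell_z(f)_{\mathcal J}\|\big)\qquad(f\in\Phi_0). \tag{3.11}$$

Thus the map $f_J\mapsto\ell_z(f)_{\mathcal J}$ from $\Psi$ to $\mathbb R^{\mathcal J}$ is injective.

To see that it is onto, we show that $\dim\Psi\ge|\mathcal J|$. By Theorem 3.3 and Lemma 3.4, there is a sequence of points $(z',\tau')\in\mathcal W$ with $\tau'\to0$ and $z'_J/\sqrt{\tau'}\to(\bar x,\bar s)>0$. Given $y\in\mathbb R^{\mathcal J}$, let $w\in\Phi$ satisfy $\ell_{z'}(w)=y/\sqrt{\tau'}$ on $\mathcal J$ and $\ell_{z'}(w)=0$ elsewhere. By Lemma 2.1, $w$ exists and $|w|\le\mathcal O(\|y\|)\,z'/\sqrt{\tau'}$. So $w_J$ stays bounded while $w_Z\to0$. A limit point $(\bar u,\bar v)$ of $w_J$ belongs to $\Psi$ and satisfies $\bar u/\bar x+\bar v/\bar s=y$. As $y$ was arbitrary, $\dim\Psi\ge|\mathcal J|$.

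Now choose $g'\in\Phi$ with $g'_Z=g_Z$ and $\|g'\|=\mathcal O(\|g_Z\|)$. Then $\ell_z(g')_{\mathcal J}=\mathcal O(\|g_Z\|/\sqrt\tau)$. Choose $f\in\Phi_0$ with

$$\ell_z(f)_{\mathcal J}=a-\ell_z(g')_{\mathcal J},\qquad\|f\|=\mathcal O(\|f_J\|).$$

By (3.11), $\tilde g=g'+f$ has the required properties. The last assertion is (3.11) applied to $g-\tilde g$. ∎

For $0<t\le1$, define the extrapolated point $\hat z$ by

$$\hat z_P=z_P,\qquad\hat z_Z=tz_Z,\qquad\hat z_J=\sqrt t\,z_J. \tag{3.12}$$

It has the desired products, $\hat x\hat s=t\,xs$, but it need not satisfy the linear equations.

**Lemma 3.6.** *For every $t\in(0,1]$ there is $z^\sharp$ such that*

$$Az^\sharp=b-t\tau\bar b,\qquad z^\sharp_Z=tz_Z,\qquad\ell_z(z^\sharp)_{\mathcal J}=2\sqrt t\,e, \tag{3.13}$$

$$\|z^\sharp-z\|=\mathcal O(q),\qquad\|z^\sharp/\hat z-e\|=\mathcal O(q). \tag{3.14}$$

*Proof.* By (3.10), $a:=\ell_z(h)_{\mathcal J}-2e=\mathcal O(\sqrt\tau)$. Lemma 3.5, applied to $h$ and $a$, gives $\tilde h=\mathcal O(\tau)$. The vector $f=h-\tilde h\in\Phi$ then satisfies

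$$f_Z=0,\qquad\ell_z(f)_{\mathcal J}=2e,\qquad f_J=z_J+\mathcal O(\tau).$$

Hence $y=tz+(1-t)z^*+(\sqrt t-t)f$ satisfies (3.13), and $y_J=\sqrt t\,(z_J+\mathcal O(\tau))$.

It remains to adjust the $P$ block. The vector $g=y-z+(1-t)\psi(z^0-z^*)$ lies in $\Phi$, and its $Z$ and $J$ blocks are $\mathcal O(q)$. Choose $g'\in\Phi$ with the same $Z$ and $J$ blocks and with $\|g'\|=\mathcal O(q)$. Then $z^\sharp=y-g+g'$ agrees with $y$ on these blocks, satisfies (3.13), and has $\|z^\sharp-z\|=\mathcal O(q)$. The second estimate in (3.14) follows block by block from Lemma 3.4. ∎

**Proposition 3.7.** *There is a constant $c$ such that, for all $m\ge1$ and $t\in(0,1]$, the point $z^+$ given by (3.4) and (3.5) satisfies*

$$\|z^+-z\|\le cq,\qquad\|z^+/\hat z-e\|\le cq+c^m\tau^{\omega-1}/t.$$

*Proof.* Put $g^j=z+w^1+\dots+w^j-z^\sharp$ and $\rho^j=g^j_Z$. By (3.4), (3.5), and (3.13),

$$g^j\in\Phi,\qquad\ell_z(g^j)_{\mathcal J}=0.$$

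On $\mathcal B\cup\mathcal N$ the systems read $\ell_z(w^1)=(t-1)e$ and $\ell_z(w^{j+1})=w^j_P/z_P$. Induction on $j$ gives $\rho^j/z_Z=-w^j_P/z_P$. Therefore

$$\ell_z(w^{j+1})=-\rho^j/z_Z\qquad\text{on }\mathcal B\cup\mathcal N. \tag{3.15}$$

Consider the first backsolve. On $\mathcal B\cup\mathcal N$ we have $\ell_z(g^1)=(z-z^\sharp)_P/z_P=\mathcal O(q)$. Lemma 2.1(ii) gives $|g^1|\le\mathcal O(q)z$. Hence $\|w^1\|=\mathcal O(q)$ and $\|\rho^1\|=\mathcal O(\tau q)$.

For $1\le j\le m$, apply Lemma 3.5 to $g^j$ with $a=0$. The resulting vector $\tilde g^j$ has norm $\mathcal O(\|\rho^j\|)$ and agrees with $g^j$ on the $Z$ and $J$ blocks. For $j<m$, (3.15) shows that $\ell_z(w^{j+1}+\tilde g^j)$ equals $\tilde g^j_P/z_P$ on $\mathcal B\cup\mathcal N$, and it vanishes on $\mathcal J$. By Lemma 2.1(ii),

$$|w^{j+1}+\tilde g^j|\le\mathcal O(\|\rho^j\|)\,z.$$

The $Z$ block of $w^{j+1}+\tilde g^j$ is $\rho^{j+1}$. It follows that

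$$\|\rho^{j+1}\|=\mathcal O(\tau\|\rho^j\|),\qquad\|w^{j+1}\|=\mathcal O(\|\rho^j\|).$$

Thus $\|\rho^j\|\le(c_1\tau)^jq$ for some constant $c_1$. Once $c_1\tau\le\frac12$, summation gives $\|z^+-z\|=\mathcal O(q)$ uniformly in $m$. This also bounds the $P$ block of $z^+/\hat z-e$.

On the other two blocks, $z^+-z^\sharp=\tilde g^m=\mathcal O((c_1\tau)^mq)$, and the entries of $\hat z$ are at least a constant times $t\tau$. Now use (3.14) and $\tau^mq=\tau^\omega$. ∎

**Theorem 3.8.** *Let (2.1) be sufficient and solvable, let $z^0\in\mathcal D(\beta_0)$, and let $m\ge1$. The number of safe passes is finite and bounded independently of $m$. The iterates converge Q-superlinearly to a maximal complementarity solution, and*

$$\mathcal Q(z^k)=\mathcal Q(\mu_k)=\mathcal Q(\tau_k)=\begin{cases}m+\frac12&\text{if the problem is degenerate},\\m+1&\text{otherwise}.\end{cases}$$

*If $r^0\ne0$, the residuals have the same Q-order.*

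*Proof.* Since $\omega-1\ge m/2$, the choice (3.3) gives

$$c^m\tau^{\omega-1}/t\le\big(c\exp(-\sqrt\lambda/2)\big)^m.$$

By Proposition 3.7, $\|z^+/\hat z-e\|=\mathcal O(\exp(-\sqrt\lambda/2))$ for small $\tau$, uniformly in $m$. As $\hat x\hat s/(t\tau)=xs/\tau$ is bounded, there is a constant $c_2$ with

$$z^+>0,\qquad\Delta(z^+,t\tau)\le\Delta(z,\tau)+c_2\exp(-\sqrt\lambda/2). \tag{3.16}$$

Choose $\bar\lambda\ge4$ so large that (3.16) holds for $\lambda\ge\bar\lambda$ and

$$c_2\sum_{i\ge0}\exp\Big(-\tfrac12\sqrt{(5/4)^i\,\bar\lambda}\,\Big)\le\gamma\delta.$$

A safe pass that starts with $\lambda\ge\bar\lambda$ ends with (3.6), and each fast pass multiplies $\lambda$ by at least $5/4$. By (3.16) and induction, every later trial is accepted. So at most one safe pass starts with $\lambda\ge\bar\lambda$. Theorem 3.3 bounds the number of earlier passes independently of $m$.

For all large $k$ we therefore have

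$$\frac{\log\tau_{k+1}}{\log\tau_k}=1+(\omega-1)\big(1-\lambda_k^{-1/2}\big),\qquad\lambda_k=\log(1/\tau_k),$$

and this tends to $\omega$. Theorem 3.1 transfers the order to $\mu_k$ and $r^k$.

Finally, let $q_k=\tau_k^{1/(1+\vartheta)}$. We have $\|z^{k+1}-z^k\|=\mathcal O(q_k)$ and $q_{k+1}/q_k\to0$. Hence $z^k$ converges to a solution $z^\infty$, with $\|z^k-z^\infty\|=\mathcal O(q_k)$. Lemma 3.4 shows that $z^\infty_P>0$ and that $\|(z^k_Z,z^k_J)\|\asymp q_k$. So $z^\infty$ is a maximal complementarity solution and $\|z^k-z^\infty\|\asymp q_k$, which gives $\mathcal Q(z^k)=\omega$. ∎

Lemma 3.6 holds uniformly in $t$. This can be exploited further by factoring the Newton matrix at $\hat z$ instead of $z$.

**Theorem 3.9.** *Let (2.1) be sufficient and solvable, and let $\varphi$ be any function with $0<\varphi(\tau)\le\tau^{1/4}$. Replace the fast trial by the following one. Put $t=\varphi(\tau)$, form (3.12) from the estimated index sets, and solve*

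$$\hat s\,x^++\hat x\,s^+=2t\,xs,\qquad Az^+=b-t\tau\bar b.$$

*Each iteration then uses one factorization and one backsolve, and $\tau_{k+1}=\tau_k\varphi(\tau_k)$ for all large $k$. The iterates converge to a maximal complementarity solution $z^\infty$, with $\|z^k-z^\infty\|\asymp\tau_k^{1/(1+\vartheta)}$. In particular, $\varphi(\tau)=\exp(-1/\tau)$ gives infinite Q-order.*

*Proof.* Theorems 3.1 and 3.3 use only the acceptance test and $t\le\frac12$, so they remain valid. We have $z^+-z^\sharp\in\Phi$ and

$$\ell_{\hat z}(z^+-z^\sharp)=\ell_{\hat z}(\hat z-z^\sharp)=\mathcal O(q).$$

Since $\hat z\in\mathcal D(\beta_*)$, Lemma 2.1(ii) at $\hat z$ and (3.14) give $\|z^+/\hat z-e\|=\mathcal O(q)$. This implies (3.16) and $\|z^+-z\|=\mathcal O(q)$. The acceptance and convergence arguments of Theorem 3.8 now apply unchanged. ∎

### 3.5. Polynomial complexity

For $\epsilon>0$, put $L=\log\big(\max\{x^{0T}s^0,\|r^0\|\}/\epsilon\big)$.

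**Theorem 3.10.** *Let (2.1) be sufficient and solvable, and let $L\ge1$. For every $m\ge1$, and also for the variant in Theorem 3.9, we have $\max\{x^{kT}s^k,\|r^k\|\}\le\epsilon$ after $\mathcal O(HL)$ iterations. The constant depends only on $\beta_0$ and $\beta_*$. In particular, the bound is*

- *$\mathcal O((1+\kappa)\sqrt n\,L)$ if $z^0$ is feasible, or almost feasible in the sense that $(1+\zeta)\nu=\mathcal O\big(1/((1+\kappa)\sqrt n)\big)$;*
- *$\mathcal O((1+\kappa)^2nL)$ if $z^0\ge z^*$ for some solution $z^*$.*

*Proof.* By Theorem 3.1, it suffices to reach $\tau_k\le\frac23\tau_0\exp(-L)$. A pass has at most three iterations, so Theorem 3.3 gives the general bound. The first special case is immediate from (3.9). In the second, $\zeta\le2$, and the choice $w=z^0-z^*$ shows that $\nu\le1$. ∎

For $\tau_0\ge1$, condition (3.20) of [14] implies our notion of almost feasibility, because $\|w/z^0\|_\infty\le\|w\|_{z^0}/\sqrt{\beta_0\tau_0}$.

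## 4. Optimality of the order for steps without memory

An *$(m,p)$-rule* receives a point $z>0$ with $Az=b$ and returns a point $z^+$. It has access to the problem only through the following queries, made in any order:

- at most $m$ backsolves, each returning the solution of (2.4) at $z$ for a chosen $(a,\tilde b)$;
- at most $p$ products, each returning $Aw$ for a chosen $w$.

The queries and the output may be arbitrary Borel functions of $z$ and the earlier answers. At feasible points with $\tau=\mu(z)$, our fast trial is an $(m,0)$-rule. So is the step of [14], for any fixed values of its parameters. We measure the output by

$$\operatorname{err}(z^+)=x^{+T}s^++\|Az^+-b\|$$

if $z^+\ge0$, and we set $\operatorname{err}(z^+)=\infty$ otherwise.

Let $d=n-1$ and $I=\{1,\dots,d\}$. For $\vartheta\in\{0,1\}$, let $\mathcal P_\vartheta$ be the family of problems

$$A=[I_n\ \ {-I_n}]+\begin{bmatrix}E\\0\end{bmatrix},\qquad b=\begin{bmatrix}b'\\1-\vartheta\end{bmatrix},\qquad\|E\|<\frac1{16\sqrt n},\quad\|b'-e\|_\infty<\frac1{16},$$

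where $E\in\mathbb R^{d\times2n}$ and $b'\in\mathbb R^d$. Volume on $\mathcal P_\vartheta$ means Lebesgue measure in $(E,b')$.

Every nonzero $w\in\Phi$ satisfies $2u^Tv=\|w\|^2-\|Ew\|^2>0$. Each problem is therefore equivalent to a standard LCP with a positive definite matrix. It has a unique solution and, for each $\tau>0$, a unique central point $z(\tau)>0$ with $Az=b$ and $xs=\tau e$.

Suppose that $z\ge0$, $x^Ts\le n/4$, and $\|Az-b\|\le1/16$. Then

$$\|z\|\le\|x-s\|+\sqrt{2x^Ts}\le\|b\|+\tfrac1{16}+\tfrac1{16}\|z\|+\sqrt{n/2}.$$

This gives $\|z\|\le2\sqrt n$ and $\|Ez\|\le\frac18$, so

$$|x_i-s_i-1|\le\tfrac14\qquad(i\in I). \tag{4.1}$$

The last equation of the problem is $x_n-s_n=1-\vartheta$. Together with (4.1), it shows that the problems in $\mathcal P_\vartheta$ are degenerate exactly when $\vartheta=1$, in agreement with (2.3).

Optimal orders of iterations without memory are a classical subject [6]. Our use of a new orthogonal direction for each query follows the lower bound arguments for linear equations [11].

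**Theorem 4.1.** *Let $m\ge1$, $p\ge0$, $n\ge m+p+3$, and $M=m+p+1$. There is a constant $C$, depending only on $n$, with the following property. For every $(m,p)$-rule and all $\tau,\varepsilon\in(0,\frac14]$, the problems in $\mathcal P_\vartheta$ on which the rule maps $z(\tau)$ to a point with*

$$\operatorname{err}(z^+)\le\varepsilon\,\tau^{m+1/(1+\vartheta)} \tag{4.2}$$

*have volume at most $C\varepsilon^{1/M}$. Consequently, the problems on which a given rule achieves $\operatorname{err}(z^+)=o(\tau^{m+1/(1+\vartheta)})$ as $\tau\to0$ form a null set.*

*Proof.* The letter $C$ denotes constants depending only on $n$, and $A'$ denotes the first $d$ rows of $A$.

*Step 1: fixing the input.* By (4.1), the central point has $x_I\in[\frac34,2]^d$ and $s_I=\tau/x_I\le\frac13e$. For given $\tau$ and $\vartheta$, it is determined by $x_I$. The map $(E,x_I)\mapsto(E,A'z)$ is Lipschitz, uniformly in $\tau$, so it enlarges volumes by a factor of at most $C$. By Fubini's theorem we may therefore fix $z$ and put $b=Az$. It suffices to bound the volume of those $E$ for which the problem lies in $\mathcal P_\vartheta$ and (4.2) holds.

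*Step 2: normalizing the queries.* Define the scaled Newton matrix $G$ by

$$Gw=\Big(\frac{su+xv}{x+s},\ Aw\Big).$$

For $E=0$ it is, after permutation, a direct sum of $2\times2$ blocks with determinant $-1$ and Frobenius norm at most $\sqrt3$. For all admissible $E$, its singular values thus lie in $[\frac12,2]$.

Add dummy queries if necessary, and append a product query with the vector $z^+-z$. There are now $m$ backsolves and $p+1$ products. The $k$th query gives the rule a pair $(w^k,g^k)$ with $Gw^k=g^k$.

By linearity, we may assume that in a product query $w^k$ is a unit vector orthogonal to the earlier $w^l$. Likewise, in a backsolve $g^k$ is a unit vector orthogonal to the earlier $g^l$. Indeed, each original pair is a known linear combination of the normalized pairs, and a redundant query can be replaced by any normalized one. We then have

$$\|w^k\|\le2,\qquad\|g^k\|\le2,\qquad\operatorname{dist}\big(w^k,\operatorname{span}\{w^l:l<k\}\big)\ge\tfrac12, \tag{4.3}$$

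and $z^+-z=\sum_{k=1}^M\alpha_kw^k$ for some scalars $\alpha_k$.

Put $h^k=A'w^k$ for a product and $h^k=u^k_I$ for a backsolve. The query and $h^k$ determine the whole pair, because the first $n$ rows and the last row of $G$ do not depend on $E$.

*Step 3: the answers have bounded density.* We claim that, for every Borel set $\mathcal S\subseteq\mathbb R^{dM}$,

$$\operatorname{vol}\{E:(h^1,\dots,h^M)\in\mathcal S\}\le C\operatorname{vol}\mathcal S. \tag{4.4}$$

Fix $h^1,\dots,h^{k-1}$. The admissible $E$ consistent with these answers form a bounded, relatively open subset of an affine space, whose directions $\dot E$ are given by $\dot Ew^l=0$ for $l<k$. On this set the $k$th query is fixed, and $h^k$ is a smooth function of $E$. Equip the direction space with the Frobenius norm. By (4.3), the map $\dot E\mapsto\dot Ew^k$ on it has $d$ singular values, all at least $\frac12$.

For a product, this map is the derivative of $h^k$. For a backsolve, differentiating $Gw^k=g^k$ gives $\dot u_n=\dot v_n=0$, $\dot v_I=-(s_I/x_I)\dot u_I$, and

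$$\|\dot Ew^k\|=\|G\dot w\|\le2\|\dot w\|\le3\|\dot u_I\|.$$

In both cases, the derivative of $h^k$ has $d$ singular values that are at least $\frac16$.

The coarea formula [3, section 3.4] states that

$$\int F\,J\phi=\int_{\mathbb R^d}\Big(\int_{\phi^{-1}(h)}F\Big)\,dh$$

for a $C^1$ map $\phi$ into $\mathbb R^d$ and a Borel function $F\ge0$. Here $J\phi$ is the product of the $d$ singular values of the derivative, and the inner integral uses surface measure. Apply it successively to $h^1,\dots,h^M$. The left side of (4.4) is then at most $6^{dM}$ times the integral over $\mathcal S$ of the volumes of the final level sets. These level sets are affine sections of a fixed bounded set, so (4.4) follows.

*Step 4: the gain from each query.* Put

$$\rho=\|s_I^+\|+\|Az^+-b\|,\qquad T_k=\rho+2\sum_{l\ge k}|\alpha_l|.$$

Then $T_{M+1}=\rho$ and $\|z^+-z\|\le T_1$.

Suppose query $k$ is a product. Choose a unit vector $f\in\mathbb R^d$ orthogonal to $A'w^l$ for all $l<k$, and put $\eta_k=f^Th^k$. Multiplying $A'(z^+-z)=\sum_l\alpha_lA'w^l$ by $f^T$ gives

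$$|\eta_k\alpha_k|\le T_{k+1}. \tag{4.5}$$

Suppose query $k$ is a backsolve. Then $v^k_I=y-\tau h^k/x_I^2$, where $y$ is determined by the query. Choose a unit vector $f$ orthogonal to $s_I$, to $y$, and to $v^l_I$ for all $l<k$. This is possible because $k+1\le m+p+1<d$. Put $\eta_k=(f/x_I^2)^Th^k$. Multiplying $s_I^+=s_I+\sum_l\alpha_lv^l_I$ by $f^T$ gives

$$\tau\,|\eta_k\alpha_k|\le T_{k+1}. \tag{4.6}$$

In both cases $f$ can be chosen, by Gram–Schmidt, as a Borel function of the earlier answers.

Let $\eta=\min\{1,|\eta_1|,\dots,|\eta_M|\}$. By (4.5) and (4.6), we have $\eta T_k\le3T_{k+1}$ for a product and $\tau\eta T_k\le3T_{k+1}$ for a backsolve. Therefore

$$\eta^M\tau^m\|z^+-z\|\le3^M\rho. \tag{4.7}$$

*Step 5: conclusion.* Assume (4.2), and put $q=\tau^{1/(1+\vartheta)}$. Then (4.1) applies to $z^+$, so $x_I^+\ge\frac34e$ and $\rho\le2\varepsilon\tau^mq$. Moreover, $x_n^+s_n^+\le\tau/4=x_ns_n/4$, so at least one of $x_n$ and $s_n$ has been reduced by half or more. Since $x_n\ge s_n\ge q/2$, we get $\|z^+-z\|\ge q/4$. Now (4.7) yields

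$$\eta\le\sigma:=3(8\varepsilon)^{1/M}.$$

If $\sigma\ge1$, the volume bound is trivial. Otherwise $|\eta_k|\le\sigma$ for some $k$. Given the earlier answers, this confines $h^k$ to a slab of width at most $8\sigma$, since the coefficient vector of $\eta_k$ has norm at least $\frac14$. All answers have norm at most $2$. By Fubini's theorem and (4.4), the corresponding $E$ have volume at most $C\sigma$. This proves the first assertion.

For the second, fix $\varepsilon$. A problem with $\operatorname{err}(z^+)=o(\tau^\omega)$ satisfies (4.2) at $\tau=1/j$ for all large $j$. By Fatou's lemma, all such problems lie in a set of volume at most $C\varepsilon^{1/M}$. Let $\varepsilon\to0$. ∎

On every problem of $\mathcal P_\vartheta$, (3.3) and (3.16) show that our fast trial maps $z(\tau)$ to a point with $\operatorname{err}(z^+)=\tau^{\omega-o(1)}$. The exponent in Theorem 4.1 is therefore sharp. Some condition on the dimension is necessary, since $n$ backsolves determine $\Phi$ and hence the whole problem.

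## 5. Conclusions

With one factorization of the current Newton matrix and at most $m$ backsolves per iteration, solvable sufficient LCPs can be solved with Q-order $m+\frac12$ in the degenerate case and $m+1$ in the nondegenerate case. One algorithm covers both cases, and its iteration bounds hold for every $m\ge1$.

For $n\ge m+p+3$, no $(m,p)$-rule can guarantee a higher one-step order, even from exactly centered points of monotone problems. This bound does not cover methods that keep information from earlier iterations or that factor other matrices, and Theorem 3.9 shows that the latter can do better. The threshold below which the fast trials succeed depends on the problem, and we have not estimated it. Their behavior in floating point arithmetic also remains to be studied.
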